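\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Information Masking and Amplification:\\ A Proof by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two separately encoded, correlated memoryless sources on finite alphabets, Courtade determined the tradeoff between amplifying one source and masking the other. We give a shorter proof of his theorem, including its cardinality bound and its near-lossless version. We build a single lossless code with two decoders, and then transmit only a prefix of its bin index. Each omitted bit adds at most one bit of equivocation, and this fact yields both the amplification bound and the masking bound. No coding theorem or typicality lemma is assumed.
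\end{abstract}

\section{Introduction}\label{sec:intro}

Ahlswede and K\"orner \cite{AK} and Wyner \cite{Wyner} showed that a discrete memoryless source $X^n$ can be recovered from separate descriptions of $X^n$ and of a correlated source $Y^n$ at rates
\begin{align*}
R_x\geq H(X|U),\quad R_y\geq I(Y;U),
\end{align*}
where $U\leftrightarrow Y\leftrightarrow X$ is a Markov chain. Courtade \cite{Courtade} asked how much such descriptions can disclose about $X^n$ when they must disclose little about $Y^n$, as happens when $Y^n$ is a sensitive database. His main theorem gives this \emph{amplification-masking tradeoff} in single-letter form. It is a source coding counterpart of the results on channel state in \cite{KSC} and \cite{MS}.

Most of the work in \cite{Courtade} lies in the direct part, which analyzes a random code based on joint typicality. Amplification is obtained from a second-moment estimate for the number of typical sequences in a bin. Masking is treated in three regimes, one of which uses the Slepian--Wolf theorem and another timesharing. The two bounds hold on average over codebooks, and a concatenation of independent codes is then used to meet both at once.

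We replace these steps with one observation. If $k$ bits and some side information determine $X^n$ with high probability, then the first $m\leq k$ of those bits and the same side information leave an equivocation of at most $k-m+o(n)$. When the side information is the description of $Y^n$, this gives amplification. When it is $Y^n$ itself, this gives masking. Random coding is therefore needed only to make two error probabilities small, and no entropy is ever averaged over codebooks. Beyond basic properties of entropy, the proof uses the weak law of large numbers, Fano's inequality and, for the cardinality bound, the Fenchel--Eggleston theorem.

The ingredients have precedents. Random binning \cite{SW,Cover} in which different decoders read different prefixes of one index is familiar from rateless Slepian--Wolf coding \cite{FS,Draper}. Bounding leakage by applying Fano's inequality to a fictitious decoder goes back to the wiretap channel \cite{Wiretap}. Courtade and Wesel \cite{CWesel} relate logarithmic-loss codes to lossless codes in the absence of a masking constraint. Our quantizer treats a conditional error probability as a distortion, in the manner of \cite{Wyner,Verdu}, and its analysis is a simple form of the ranking of random codewords in \cite{EF}; see \cite{WKT} for another typicality-free treatment of the helper. The converse is that of \cite{Courtade}, rearranged. Our contribution is the reduction of the whole direct part to the truncation of one lossless code.

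Section \ref{sec:results} states the problem and the results, Section \ref{sec:proofs} contains all proofs, and Section \ref{sec:conc} concludes.

\section{Problem Statement and Results}\label{sec:results}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with distribution $p(x,y)$ on a finite set $\mathcal{X}\times\mathcal{Y}$. Letters of probability zero are discarded. Logarithms are binary, $[t]^+=\max\{t,0\}$, and $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

\subsection{The Amplification-Masking Tradeoff}

For $R_x,R_y\geq0$, a $(2^{nR_x},2^{nR_y},n)$ code is a pair of functions $f_x$ on $\mathcal{X}^n$ and $f_y$ on $\mathcal{Y}^n$ taking at most $2^{nR_x}$ and $2^{nR_y}$ values, respectively. Write $F_x=f_x(X^n)$ and $F_y=f_y(Y^n)$.

\begin{definition}
Call $(R_x,R_y,\Delta_A,\Delta_M)$ achievable if for every $\epsilon>0$ some $(2^{nR_x},2^{nR_y},n)$ code has
\begin{align}
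\tfrac1n I(X^n;F_x,F_y)&\geq\Delta_A-\epsilon,\label{eq:amp}\\
\tfrac1n I(Y^n;F_x,F_y)&\leq\Delta_M+\epsilon.\label{eq:mask}
\end{align}
The closure of the set of these tuples is denoted by $\mathcal{R}_{AM}$.
\end{definition}

\begin{theorem}[Courtade \cite{Courtade}]\label{thm:main}
A tuple $(R_x,R_y,\Delta_A,\Delta_M)$ with nonnegative rates lies in $\mathcal{R}_{AM}$ if and only if
\begin{equation}\label{eq:region}
\begin{aligned}
R_x&\geq\Delta_A-I(X;U),\\
R_y&\geq I(Y;U),\\
\Delta_M&\geq\max\{I(Y;U,X)+\Delta_A-H(X),\,I(Y;U)\},\\
\Delta_A&\leq H(X)
\end{aligned}
\end{equation}
for some $p(x,y)p(u|y)$ with $|\mathcal{U}|\leq|\mathcal{Y}|+1$.
\end{theorem}

It is convenient to express \eqref{eq:region} through
\begin{align*}
r=[\Delta_A-I(X;U)]^+,
\end{align*}
the share of the amplification that $F_x$ must supply. The Markov chain gives $I(Y;U,X)=I(Y;U)+H(X|U)-H(X|Y)$, so \eqref{eq:region} is equivalent to
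\begin{equation}\label{eq:rform}
\begin{gathered}
R_x\geq r,\qquad R_y\geq I(Y;U),\qquad r\leq H(X|U),\\
\Delta_M\geq I(Y;U)+[r-H(X|Y)]^+.
\end{gathered}
\end{equation}

The near-lossless version of the problem is as follows.

\begin{definition}
$\mathcal{R}_M$ is the closure of the set of triples $(R_x,R_y,\Delta_M)$ such that, for every $\epsilon>0$, some $(2^{nR_x},2^{nR_y},n)$ code satisfies \eqref{eq:mask} and allows $X^n$ to be decoded from $(F_x,F_y)$ with error probability at most $\epsilon$.
\end{definition}

\begin{corollary}[Courtade \cite{Courtade}]\label{cor:lossless}
A triple $(R_x,R_y,\Delta_M)$ lies in $\mathcal{R}_M$ if and only if
\begin{align*}
R_x\geq H(X|U),\quad R_y\geq I(Y;U),\quad \Delta_M\geq I(Y;U,X)
\end{align*}
for some $p(x,y)p(u|y)$ with $|\mathcal{U}|\leq|\mathcal{Y}|+1$.
\end{corollary}

\subsection{A Nested Lossless Code}

Both direct parts use the following code. Fix $\epsilon>0$ and $p(u|y)$ with $\mathcal{U}$ finite, and put
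\begin{align*}
k_Z=\lceil n(H(X|Z)+2\epsilon)\rceil,\qquad Z\in\{U,Y\}.
\end{align*}
By data processing, $k_Y\leq k_U$. Given a labeling $b:\mathcal{X}^n\to\{0,1\}^{k_U}$, let $B^k$ denote the first $k$ bits of $b(X^n)$.

\begin{lemma}\label{lem:nested}
One can choose, for each $n$, a labeling $b$ and a function $f_y$ with at most $2^{n(I(Y;U)+2\epsilon)}$ values, so that $X^n$ can be decoded with error probability $o(1)$ both from $(B^{k_Y},Y^n)$ and from $(B^{k_U},F_y)$.
\end{lemma}

The code for Theorem \ref{thm:main} keeps this $F_y$ and takes $F_x=B^m$ with $m=\lfloor nr\rfloor$.

\subsection{Connection to List Decoding}

The list decoding interpretation of amplification \cite{KSC,Courtade} is explicit for this code. Run the second decoder of Lemma \ref{lem:nested} on every completion of the $m$ transmitted bits. The resulting list contains $X^n$ with probability $1-o(1)$, and the logarithm of its size is at most
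\begin{align*}
k_U-m\leq n(H(X)-\Delta_A+2\epsilon)+2.
\end{align*}

\section{Proofs of Main Results}\label{sec:proofs}

Since $F_x$ is a function of $X^n$ and $F_y$ is a function of $Y^n$, every code satisfies
\begin{align}
&I(Y^n;F_x,F_y)=H(F_x,F_y)-H(F_x|Y^n)\notag\\
&\quad=H(F_x,F_y)-nH(X|Y)+H(X^n|F_x,Y^n).\label{eq:leak}
\end{align}
The converse drops the last term, and the direct part bounds it from above.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\emph{Converse Part:} Consider first a code satisfying \eqref{eq:amp} and \eqref{eq:mask} with $\epsilon=0$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the sources. Set $(X,Y)=(X_T,Y_T)$ and $U=(T,F_y,Y^{T-1})$. Then $U\leftrightarrow Y\leftrightarrow X$, and the chain rule gives
\begin{align*}
H(F_y)&=I(Y^n;F_y)=\sum_{i}I(Y_i;F_y,Y^{i-1})=nI(Y;U)
\end{align*}
and
\begin{align*}
I(X^n;F_y)&=\sum_i I(X_i;F_y,X^{i-1})\\
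&\leq\sum_i I(X_i;F_y,Y^{i-1})=nI(X;U).
\end{align*}
The inequality holds because $X^{i-1}$ is independent of $(X_i,F_y)$ given $Y^{i-1}$.

The first display shows that $R_y$ and $\Delta_M$ are at least $I(Y;U)$. The second, together with $n\Delta_A\leq I(X^n;F_y)+H(F_x|F_y)$, shows that
\begin{align*}
nr\leq H(F_x|F_y)\leq nR_x.
\end{align*}
Hence $H(F_x,F_y)\geq n(I(Y;U)+r)$, and \eqref{eq:leak} yields
\begin{align*}
\Delta_M\geq I(Y;U)+r-H(X|Y).
\end{align*}
Also $\Delta_A\leq H(X)$, so $r\leq H(X|U)$. This proves \eqref{eq:rform}.

The cardinality bound is standard. By the Fenchel--Eggleston theorem \cite[Appendix A]{EGK}, each point in the convex hull of a compact connected subset of $\mathbb{R}^d$ is a convex combination of at most $d$ points of that subset. Map each distribution $q$ on $\mathcal{Y}$ to the vector in $\mathbb{R}^{|\mathcal{Y}|+1}$ listing $|\mathcal{Y}|-1$ of its probabilities, its entropy, and the entropy of $\sum_y q(y)p(x|y)$. Apply the theorem to the image of this continuous map and to the average of the vectors of $p(y|u)$ under $p(u)$. We obtain a new $U\leftrightarrow Y\leftrightarrow X$ with at most $|\mathcal{Y}|+1$ values and the same $p(y)$, $H(Y|U)$ and $H(X|U)$. It therefore still satisfies \eqref{eq:rform}.

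Channels $p(u|y)$ of this size form a compact set, so the region described in the theorem is closed. If $(R_x,R_y,\Delta_A,\Delta_M)$ is achievable, the argument above places $(R_x,R_y,\Delta_A-\epsilon,\Delta_M+\epsilon)$ in that region for every $\epsilon>0$. The region thus contains $\mathcal{R}_{AM}$.

\emph{Direct Part:} Assume \eqref{eq:rform} and fix $\epsilon>0$. Take $b$ and $f_y$ from Lemma \ref{lem:nested}, and let $F_x=B^m$ with $m=\lfloor nr\rfloor\leq k_U$. The rates of this code are at most $R_x$ and $R_y+2\epsilon$.

For $(k,S)$ equal to either $(k_U,F_y)$ or $(k_Y,Y^n)$, Fano's inequality gives $H(X^n|B^k,S)=o(n)$. Therefore
\begin{align}
H(X^n|B^m,S)&\leq H(B^k|B^m)+H(X^n|B^k,S)\notag\\
&\leq[k-m]^++o(n).\label{eq:trunc}
\end{align}
Let $n$ be large. The first choice of $(k,S)$ gives amplification:
\begin{align*}
\tfrac1n I(X^n;F_x,F_y)&\geq H(X)-\big(H(X|U)-r+3\epsilon\big)\\
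&\geq\Delta_A-3\epsilon.
\end{align*}
The second choice, substituted in \eqref{eq:leak} along with the rate bound $H(F_x,F_y)\leq n(r+I(Y;U)+2\epsilon)$, gives masking:
\begin{align*}
&\tfrac1n I(Y^n;F_x,F_y)\\
&\quad\leq I(Y;U)+r-H(X|Y)+[H(X|Y)-r]^++5\epsilon\\
&\quad=I(Y;U)+[r-H(X|Y)]^++5\epsilon\\
&\quad\leq\Delta_M+5\epsilon.
\end{align*}
So $(R_x,R_y+2\epsilon,\Delta_A-3\epsilon,\Delta_M+5\epsilon)$ is achievable. Let $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:lossless}]
By Fano's inequality, codes with vanishing error probability achieve $\Delta_A=H(X)$. For this value, \eqref{eq:region} reduces to the stated inequalities, which proves the converse. For the direct part, send the whole label $F_x=B^{k_U}$. By Lemma \ref{lem:nested}, $X^n$ is decodable from $(F_x,F_y)$, and $H(X^n|F_x,Y^n)=o(n)$. For large $n$, \eqref{eq:leak} then bounds $\frac1nI(Y^n;F_x,F_y)$ by
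\begin{align*}
H(X|U)+I(Y;U)-H(X|Y)+5\epsilon=I(Y;U,X)+5\epsilon.
\end{align*}
Let $\epsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:nested}]
Let $(X^n,Y^n,U^n)$ be i.i.d.\ according to $p(x,y)p(u|y)$. We first decode with $Y^n$ or $U^n$ as side information, and then replace $U^n$ by a codeword.

\textbf{Binning.} Draw the labels $b(x^n)$ independently and uniformly. For $Z\in\{U,Y\}$, the $Z$-decoder is given $B^{k_Z}$ and a sequence $z^n$. It looks for a unique $x^n$ whose label begins with $B^{k_Z}$ in the set
\begin{align*}
\big\{x^n:\ p(x^n|z^n)\geq2^{-n(H(X|Z)+\epsilon)}\big\}.
\end{align*}
For $z^n=Z^n$, this set contains $X^n$ with probability $1-o(1)$ by the law of large numbers. It has at most $2^{n(H(X|Z)+\epsilon)}$ elements, and each one other than $X^n$ has the right prefix with probability $2^{-k_Z}$. The mean error probability is thus at most $o(1)+2^{-n\epsilon}$. Fix a labeling for which the sum of the two error probabilities is $o(1)$. The $Y$-decoder is the first decoder required.

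\textbf{Quantization.} Let $d(y^n,u^n)\in[0,1]$ be the probability that the $U$-decoder errs when it is given $u^n$ and $X^n\sim p(x^n|y^n)$. Since $U^n\leftrightarrow Y^n\leftrightarrow X^n$, we have $\mathbb{E}\,d(Y^n,U^n)=o(1)$. Put
\begin{align*}
K=2^{n(I(Y;U)+\epsilon)},\qquad N=\lfloor2^{n\epsilon}K\rfloor.
\end{align*}
Draw $U^n(1),\dots,U^n(N)$ i.i.d.\ from $p(u^n)$, independently of $(X^n,Y^n,U^n)$, and let $f_y(y^n)$ be the first index $l$ minimizing $d(y^n,U^n(l))$. Consider the event
\begin{align*}
\mathcal{E}=\Big\{d(Y^n,U^n)<\min_l d(Y^n,U^n(l))\Big\}.
\end{align*}
If $U^n$ were independent of $Y^n$, then $\mathcal{E}$ would have probability at most $1/(N+1)$: given $Y^n$, the $N+1$ sequences would be i.i.d., and at most one of them can be strictly best. The true distribution has likelihood ratio $p(u^n|y^n)/p(u^n)$ with respect to this independent one. Hence
\begin{align*}
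\Pr[\mathcal{E}]\leq\Pr\left[\frac{p(U^n|Y^n)}{p(U^n)}>K\right]+\frac{K}{N+1}=o(1),
\end{align*}
again by the law of large numbers. It follows that
\begin{align*}
\mathbb{E}\min_l d(Y^n,U^n(l))\leq\mathbb{E}\,d(Y^n,U^n)+\Pr[\mathcal{E}]=o(1).
\end{align*}
The left side is the error probability of the $U$-decoder when it is given $B^{k_U}$ and $U^n(F_y)$, averaged over codebooks. Any codebook that does no worse than this average provides the second decoder.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

We derived both constraints in the direct part of Theorem \ref{thm:main} from the truncation inequality \eqref{eq:trunc}. The maps $b$ and $f_y$ do not depend on $r$. For a fixed $p(u|y)$, one code therefore serves all the tuples allowed by \eqref{eq:region}, and the operating point is set by where the first encoder stops. To first order, its first $nH(X|Y)$ bits amplify $X^n$ at no cost in masking. Each further bit, up to a total of $nH(X|U)$, reveals one bit about each source.

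In \cite{Courtade}, Theorem \ref{thm:main} is also combined with a result of Courtade and Weissman \cite{CW} to solve an entropy characterization problem. We have not revisited that application. It can use the present proof without change, since our encoders are again a binning map and a vector quantizer.

\end{document}
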